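\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}

\title{A Simpler Algorithm for Rectangular Monotone Min-Plus Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extending an algorithm of Chi, Duan, Xie and Zhang (STOC'22), Dürr showed that the Min-Plus Product of an $n\times n^\beta$ and an $n^\beta\times n$ integer matrix takes expected time $\Ot(n^{\frac{1+\beta+\mu+\omega(\beta)}{2}})$, provided that the second matrix has non-decreasing rows and non-negative entries of size $O(n^\mu)$. We give a short proof of this bound for all $\beta,\mu\ge0$; when the exponent is below $2$, the output is necessarily compressed. Our Las Vegas algorithm computes one product of polynomial matrices and then walks once along each row of the output. It needs neither the recursion over bits nor the hierarchy of segments of earlier proofs. The same walk recovers the $\Ot(n\sqrt U)$ expected time bound for the Min-Plus Convolution of two non-decreasing sequences in $\{0,\dots,U\}^n$.
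\end{abstract}

\paragraph{Keywords.}
Monotone Min-Plus Product; Monotone Min-Plus Convolution; Randomized Algorithms

\section{Introduction}

The \textbf{Min-Plus Product} of matrices $A$ and $B$ is the matrix $C=A\star B$ given by $C_{i,j}=\min_k\{A_{i,k}+B_{k,j}\}$. In many of its uses the rows of $B$ are sorted and its entries are small, and this can be exploited. For $n\times n$ matrices with entries of $B$ bounded by $O(n)$, Gu, Polak, Vassilevska Williams and Xu~\cite{gpvx} obtained time $\Ot(n^{\frac{12+\omega}{5}})$,\footnote{Throughout, $\Ot$ suppresses factors polylogarithmic in $n$.} and Chi, Duan, Xie and Zhang~\cite{cdxz} lowered this to $\Ot(n^{\frac{3+\omega}{2}})$ in expectation. Dürr~\cite{durr} carried the latter algorithm over to rectangular matrices and general polynomial bounds on the entries, and derived faster algorithms for replacement paths, range mode and other problems.

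The algorithm of~\cite{cdxz,durr} rests on a simple idea. Matrix multiplication can count the indices $k$ with $A_{i,k}+B_{k,j}\equiv c$ modulo a random prime, and subtracting the \emph{false positives}, for which the congruence is not an equality, decides whether the value $c$ is attained. The effort goes into choosing which values $c$ to test and into finding the false positives. Earlier proofs do both by refining approximations over logarithmically many scales. We show that a single left-to-right pass does both. Table~\ref{tab:compare} compares the proofs.

\begin{table}[h!]
\centering\small
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}. The additional steps that make the algorithm of~\cite{jpsx} deterministic are left out.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
 & Chi et al.~\cite{cdxz}, Dürr~\cite{durr} & Jin et al.~\cite{jpsx} & This paper\\
\midrule
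Splitting by residue ranges & yes & yes & no\\
Polynomial matrix products & at every bit & at every recursion level & one\\
Values to test & quotient, then remainder bits & recursion on halved entries & increment a counter\\
False positives & segments at all scales & segments at all scales & two deadlines per index\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Definitions}
We write $[n]=\{1,\dots,n\}$ and work on a word RAM in which every input entry fits into $O(1)$ words. An integer matrix is \textbf{monotone} if its entries are non-negative and do not decrease along any row. As in~\cite{durr}, $\omega(\beta)$ is an exponent such that fast matrix multiplication multiplies an $n\times n^\beta$ matrix by an $n^\beta\times n$ matrix with $\Ot(n^{\omega(\beta)})$ operations, and $\omega=\omega(1)$.\footnote{If $\omega(\beta)$ is read as the infimum of such exponents, the bounds gain the usual factor $n^{o(1)}$, both here and in~\cite{durr}.} The sizes of the input and output give $\omega(\beta)\ge\max\{2,1+\beta\}$.

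\paragraph{Results}
We give a new proof of the main theorem of~\cite{durr}.

\begin{theorem}\label{thm:main}
Fix reals $\beta,\mu\ge0$ and put $\gamma=\frac{1+\beta+\mu+\omega(\beta)}{2}$. Given an integer matrix $A$ of dimensions $n\times n^\beta$ and a monotone matrix $B$ of dimensions $n^\beta\times n$ with entries $O(n^\mu)$, a Las Vegas algorithm computes $A\star B$ in expected time $\Ot(n^\gamma)$. If $\gamma<2$, each row of $A\star B$ is returned as a list of runs of equal entries.
\end{theorem}

The last sentence is absent from the statement in~\cite{durr}, but some such convention is forced. For $\beta=\mu=0$, for instance, $\gamma=3/2$ while the product has $n^2$ entries. The runs can always be expanded in $O(n^2)$ further time. In Section~\ref{sec:applications} we apply the same argument to Monotone Min-Plus Convolution.

\paragraph{Related work}
Fried et al.~\cite{dyck} independently obtained a result similar to that of~\cite{durr}. The most streamlined earlier proof of the full theorem that we know is due to Jin, Park, Saha and Xu~\cite{jpsx}. They halve the entries recursively to reduce the product to a verification problem, shift residues into a small range, and find the false positives by refining ``active segments'' level by level. Di Gravina~\cite{gravina} treats the case where $A$ also has non-decreasing columns and only some entries of the product are requested. He needs no residue shifting, and his residue counts and false matches are the ones we use, but he keeps the halving recursion and searches a tree of rectangles at dyadic scales. Both algorithms are deterministic, at the price of a factor $n^{o(1)}$, whereas ours is randomized. We also do not treat the variant in which $B$ has monotone columns instead of rows~\cite{cdxz,durr,jpsx}.

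Several of our ingredients are borrowed. Encoding sums as exponents is classical~\cite{agm}. We take the normalization of $A$, and the plan of counting modulo a random prime and subtracting false positives, from~\cite{cdxz}. Walking along a monotone staircase is folklore. Our deadlines resemble the certificates of kinetic data structures~\cite{kinetic}, and advancing by the distance to the nearest obstacle is the rule of sphere tracing~\cite{hart}. To our knowledge, what is new is the use of the walk and the deadlines for this problem, together with their analysis by a harmonic sum (Lemmas~\ref{lem:harmonic} and~\ref{lem:inspections}).

\section{Rectangular Monotone Min-Plus Product}
\label{sec:algo}

This section proves Theorem~\ref{thm:main}. Apart from binary search and priority queues, we rely on two standard facts. The first concerns \textbf{polynomial matrices}: if the entries of an $n\times n^\beta$ matrix and an $n^\beta\times n$ matrix are powers $x^e$ with $0\le e<p$, then their product over $\mathbb{Z}[x]$ can be computed in time $\Ot(p\,n^{\omega(\beta)})$. One substitutes a power of two larger than $n^\beta$ for $x$ and uses fast integer arithmetic; see~\cite{agm}. The second concerns \textbf{primes}: for $P\ge2$ the interval $[P,2P]$ contains $\Omega(P/\log P)$ primes~\cite{jameson}, and a sieve lists them in time $\Ot(P)$.

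\paragraph{Overview}
Each row of $C$ is non-decreasing, so we can compute it with a column index $j$ and a counter $c$ that only move forward. If $c=A_{i,k}+B_{k,j}$ for some $k$, we record $C_{i,j}=c$ and increment $j$. Otherwise we increment $c$. A precomputed table tells us for how many $k$ the \emph{slack} $A_{i,k}+B_{k,j}-c$ is divisible by a random prime $p$. Slacks are never negative, so it remains to know how many of them lie in $\{p,2p,3p,\dots\}$.

We cannot afford to follow every slack at every step. However, a slack at distance $d$ from this set can be ignored until $c$ or $B_{k,j}$ has grown by $d$. So each unit of growth costs about $1/d$ inspections, and for a random prime the expectation of $1/d$ is $\Ot(1/p)$. This is where the algorithm saves a factor of $p$.

\subsection{Algorithm}

Let $m=\Theta(n^\beta)$ be the number of rows of $B$, and let $U=O(n^\mu)$ be a positive integer bounding its entries. Subtract from each row of $A$ its minimum, to be added back to the same row of $C$ at the end. Every row of $A$ now contains a zero, so $0\le C_{i,j}\le U$. Lowering all entries of $A$ above $U$ to $U$ therefore leaves $C$ unchanged. From now on $A$, $B$ and $C$ have entries in $\{0,\dots,U\}$.

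Put $\alpha=\frac{1+\beta+\mu-\omega(\beta)}{2}$, so that
\begin{equation}\label{eq:gamma}
\gamma=\omega(\beta)+\alpha=1+\beta+\mu-\alpha .
\end{equation}
We assume that $0\le\alpha\le\beta$; the other values need no matrix multiplication and are handled at the end. Let $P=\lceil n^\alpha\rceil+1$, and draw $p$ uniformly from the primes in $[P,2P]$.

\paragraph{Count residues}
Multiply the matrices $(x^{A_{i,k}\bmod p})_{i,k}$ and $(x^{B_{k,j}\bmod p})_{k,j}$. For $0\le r<p$, the coefficients of $x^r$ and $x^{r+p}$ in entry $(i,j)$ of the product add up to the number of $k$ with $A_{i,k}+B_{k,j}\equiv r\pmod p$.

The rows of $C$ are now computed separately. Fix $i$, let $V=2U$, and write
\[
f_k(j)=A_{i,k}+B_{k,j},\qquad g(j)=\min_{k\in[m]}f_k(j),\qquad N(j,r)=\bigl|\{k: f_k(j)\equiv r \pmod p\}\bigr| .
\]
We have the table $N$ and we want $g$. All we use about the functions $f_k\colon[n]\to\{0,\dots,V\}$ is that they are non-decreasing, do not depend on $p$, and can be evaluated in constant time.

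\paragraph{Walk along a row}
The \textbf{walk} is the following sequence of \textbf{states} $(j,c)$. It starts at $(1,0)$. From $(j,c)$ it moves to $(j+1,c)$ if $f_k(j)=c$ for some $k$, and to $(j,c+1)$ otherwise. It stops instead of entering column $n+1$. The walk is defined without reference to $p$. By Lemma~\ref{lem:walk}, it leaves column $j$ with $c=g(j)$.

The \textbf{slack} of $k$ at the state $(j,c)$ is $f_k(j)-c$. We call $k$ a \textbf{false positive} if its slack belongs to $D=\{p,2p,3p,\dots\}$. For an integer $s\ge0$, let
\[
\rho(s)=\max\Bigl\{1,\ \min_{z\in D}|s-z|\Bigr\},
\]
and note that $1\le\rho(s)\le p$. To follow the walk, the algorithm stores the set $F$ of false positives and its size. For each $k$ it also stores two \textbf{deadlines}, a column $j_k$ and a value $c_k$. It looks at $k$ only when one of them is reached.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
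\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>$(j,c)\gets(1,0)$;\quad $F\gets\emptyset$;\quad $(j_k,c_k)\gets(1,0)$ for all $k\in[m]$\\
\>\textbf{while} $j\le n$:\\
\>\>\textbf{for} each $k$ with $j\ge j_k$ or $c\ge c_k$: \qquad(\emph{inspect} $k$)\\
\>\>\>$s\gets f_k(j)-c$\\
\>\>\>\textbf{if} $s\in D$ \textbf{then} $F\gets F\cup\{k\}$ \textbf{else} $F\gets F\setminus\{k\}$\\
\>\>\>$c_k\gets c+\rho(s)$\\
\>\>\>$j_k\gets$ the least $j'$ with $f_k(j')\ge f_k(j)+\rho(s)$, or $\infty$ if there is none\\
\>\>\textbf{if} $N(j,\,c\bmod p)>|F|$ \textbf{then} output $g(j)=c$ and set $j\gets j+1$\\
\>\>\textbf{else} $c\gets c+1$
\end{tabbing}
\end{minipage}}
\end{center}

Lemma~\ref{lem:correct} shows that this procedure follows the walk for every $p$. We find $j_k$ by binary search, and we keep the indices $k$ in two priority queues, keyed by $j_k$ and by $c_k$. Each state and each inspection then costs $O(\log n)$ time. There are at most $n+V$ states (Lemma~\ref{lem:walk}), and each $k$ is inspected $\Ot(1+V/P)$ times in expectation (Lemma~\ref{lem:inspections}). Hence, given $N$, we obtain $g$ in expected time
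\begin{equation}\label{eq:row}
\Ot\bigl(n+V+m+mV/P\bigr).
\end{equation}

\paragraph{Total running time}
The polynomial product and the $n$ walks take expected time
\[
\Ot\bigl(P\,n^{\omega(\beta)}+n^2+nm+nU+nmU/P\bigr).
\]
The first and last terms are $O(n^\gamma)$ by~\eqref{eq:gamma}. The terms $n^2$ and $nm$ are $O(n^{\omega(\beta)})$ and thus dominated by the first. Since $\alpha\le\beta$ we have $P=O(m)$, so $nU$ is dominated by the last.

\paragraph{Remaining values of $\alpha$}
If $\alpha>\beta$, the naive algorithm suffices, because $2+\beta\le\omega(\beta)+\alpha=\gamma$. If $\alpha<0$, then $1+\beta+\mu<\gamma$, so we may spend time $\Ot(nmU)$. The set $\{j:f_k(j)\le c\}$ is a prefix of $[n]$, and therefore
\[
\bigl|\{j:g(j)\le c\}\bigr|=\max_{k\in[m]}\bigl|\{j:f_k(j)\le c\}\bigr| .
\]
We evaluate the right side by $m$ binary searches, for each row $i$ and each $c\in\{0,\dots,U\}$. The resulting numbers are the endpoints of the runs of $C$. If $\gamma\ge2$, we also have time to write out all $n^2$ entries. Together with the lemmas below, this proves Theorem~\ref{thm:main}.

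\subsection{Proof of correctness}

\begin{lemma}\label{lem:walk}
Every state $(j,c)$ of the walk satisfies $c\le g(j)$, so all slacks lie in $\{0,\dots,V\}$. The walk leaves column $j$ exactly when $c=g(j)$, and it has at most $n+V$ states.
\end{lemma}

\begin{proof}
Initially $c=0\le g(1)$. Suppose that $c\le g(j)$. Then some $f_k(j)$ equals $c$ if and only if $c=g(j)$. If so, the walk advances $j$, and $c\le g(j+1)$ because a minimum of non-decreasing functions is non-decreasing. If not, then $c+1\le g(j)$. Finally, $j$ is incremented $n$ times and $c$ at most $V$ times.
\end{proof}

\begin{lemma}\label{lem:correct}
For every choice of $p$, the procedure follows the walk and outputs $g$.
\end{lemma}

\begin{proof}
Assume that the procedure has followed the walk up to the state $(j,c)$ and has performed the inspections due there. Fix $k$, and let $s$ be its slack at its latest inspection. Neither deadline of $k$ is reached, so since that inspection $f_k(j)$ and $c$ have each grown by an amount in $[0,\rho(s))$. The current slack $s'$ thus satisfies $|s'-s|<\rho(s)$. If $s\in D$, then $\rho(s)=1$ and $s'=s$. If $s\notin D$, then $\rho(s)$ is the distance from $s$ to $D$, and $s'\notin D$. Hence $F$ is exactly the set of false positives.

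The number $N(j,c\bmod p)$ counts the $k$ whose slack is divisible by $p$. As slacks are non-negative, $N(j,c\bmod p)-|F|$ counts the $k$ with $f_k(j)=c$. So the procedure makes the same move as the walk, and its outputs are correct by Lemma~\ref{lem:walk}.
\end{proof}

\begin{lemma}\label{lem:harmonic}
For every fixed $s\in\{0,\dots,V\}$, we have $\E[1/\rho(s)]=O(\log^2 n/P)$.
\end{lemma}

\begin{proof}
A positive integer $z\le V+2P=n^{O(1)}$ has $O(\log n/\log P)$ prime factors in $[P,2P]$. As $p$ is drawn from $\Omega(P/\log P)$ primes, $\Pr[p\mid z]=O(\log n/P)$. An element of $D$ nearest to $s$ has the form $s+e$ with $|e|\le2P$, and then $\rho(s)=\max\{1,|e|\}$. Summing over all possible $e$ gives
\[
\E\Bigl[\frac1{\rho(s)}\Bigr]\le\sum_{\substack{|e|\le2P\\ s+e>0}}\frac{\Pr[p\mid s+e]}{\max\{1,|e|\}}=O\Bigl(\frac{\log n}{P}\cdot\log P\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inspections}
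The expected number of inspections of any fixed $k$ is $O\bigl((1+V/P)\log^2n\bigr)$.
\end{lemma}

\begin{proof}
Call $f_k(j)+c$ the \emph{clock} of the state $(j,c)$. Both summands are non-decreasing along the walk. So the clock is non-decreasing and stays in $[f_k(1),2V]$, and between any two states the slack of $k$ changes by no more than the clock does. For an integer $\tau\ge f_k(1)$, let $\sigma(\tau)$ be the slack of $k$ at the last state whose clock is at most $\tau$. Since the walk does not depend on $p$, neither does $\sigma$.

Consider an inspection of $k$ at clock $t$ with slack $s$, and assign to it the $\rho(s)$ integers $\tau\in[t,t+\rho(s))$. By the choice of the deadlines, the next inspection of $k$ has clock at least $t+\rho(s)$. So no integer is assigned twice, and all assigned integers lie in $[f_k(1),2V+2P]$.

For such a $\tau$, the state that defines $\sigma(\tau)$ is no earlier than the inspection and has clock at most $\tau$. Hence $|\sigma(\tau)-s|\le\tau-t<\rho(s)$. As $\rho$ is $1$-Lipschitz, $\rho(\sigma(\tau))<2\rho(s)$. The values $2/\rho(\sigma(\tau))$, summed over the integers assigned to one inspection, therefore give at least $1$. Consequently the number of inspections of $k$ is at most
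\[
\sum_{\tau=f_k(1)}^{2V+2P}\frac{2}{\rho(\sigma(\tau))}.
\]
This sum has $O(V+P)$ terms, each with expectation $O(\log^2n/P)$ by Lemma~\ref{lem:harmonic}.
\end{proof}

\section{Applications}
\label{sec:applications}

The applications in~\cite{durr} call Theorem~\ref{thm:main} as a black box, always with $\mu\ge1$ and hence $\gamma\ge2$. Our algorithm can replace the original one in all of them, with the same running times.

The walk also handles the \textbf{Min-Plus Convolution} of sequences $a_0,\dots,a_{n-1}$ and $b_0,\dots,b_{n-1}$, which consists of the values $h(j)=\min_{k+l=j}\{a_k+b_l\}$ for $0\le j\le2n-2$. The following bound is due to Chi et al.~\cite{cdxz} for $U=O(n)$, and to Bringmann, Dürr and Polak~\cite{bdp} in general.

\begin{corollary}
For $U\ge1$, a Las Vegas algorithm computes the Min-Plus Convolution of two non-decreasing sequences in $\{0,\dots,U\}^n$ in expected time $\Ot(n\sqrt U)$.
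\end{corollary}

\begin{proof}
We may assume that $U\le n^2$, as otherwise the naive algorithm is fast enough. Extend $b$ by setting $b_l=b_0$ for $l<0$ and $b_l=2U$ for $l\ge n$. For $0\le k<n$ and $0\le j\le 2n-2$, let $f_k(j)=a_k+b_{j-k}$. These functions are non-decreasing, with values at most $V=3U$. The added terms do not lower the minimum: if $j-k<0$ then $f_k(j)\ge a_j+b_0\ge h(j)$, and if $j-k\ge n$ then $f_k(j)\ge2U\ge h(j)$. Thus $h=\min_kf_k$.

Let $P=\lceil\sqrt U\rceil+1$ and draw $p$ as before. The count $N(j,r)$ is the sum of the coefficients of $x^ry^j$ and $x^{r+p}y^j$ in
\[
\Bigl(\sum_{k=0}^{n-1}x^{a_k\bmod p}\,y^k\Bigr)\Bigl(\sum_{l=1-n}^{2n-2}x^{b_l\bmod p}\,y^l\Bigr),
\]
which the Fast Fourier Transform computes in time $\Ot(nP)$. By~\eqref{eq:row}, applied to $n$ functions on $2n-1$ columns, the walk takes expected time $\Ot(n+U+nU/P)$. Both bounds are $\Ot(n\sqrt U)$.
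\end{proof}

\end{document}
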